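\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{eg}[thm]{Example}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rid}{\mathscr{R}}
\newcommand{\drid}{\mathscr{R}^{\dagger}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dual}[1]{\big\langle #1 \big\rangle}

\title{Ridgelet Reconstruction with Unbounded Activation Functions\\ is an Approximation to the Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the reconstruction formula of Sonoda and Murata, which represents an integrable function by a neural network whose activation function is a tempered distribution, such as the ReLU. The proof rests on one lemma about band-pass test functions. It uses no Radon transform, no Fourier slice theorem, and no structure theory of admissible pairs. Applied to a smooth cutoff on the hidden parameters, the lemma turns the network into an approximation to the identity. This yields the formula for every admissible pair and every integrable target. The original statement uses a sharp cutoff, and an example shows that it then fails for some admissible pairs. The same lemma proves the sharp version for exactly those pairs for which it is true. They cover all the activation functions listed by Sonoda and Murata.
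\end{abstract}

\section{Introduction}

Suppose that a function $f:\RR^m\to\CC$ is to be represented by a neural network $\sum_j c_j\,\eta(a_j\cdot x-b_j)$. Passing from the sum to an integral gives the \emph{dual ridgelet transform}
\begin{align}
\drid_\eta T(x)=\int_{\RR^m}\int_\RR T(a,b)\,\eta(a\cdot x-b)\dd b\dd a ,
\end{align}
and a candidate for the coefficient $T$ is the \emph{ridgelet transform}
\begin{align}
\rid_\psi f(a,b):=\int_{\RR^m} f(y)\,\overline{\psi(a\cdot y-b)}\dd y . \label{eq:rid}
\end{align}
The main theorem of Sonoda and Murata \cite[Th.~5.6]{SM} concerns a Schwartz function $\psi$ and a tempered distribution $\eta$, taken modulo polynomials, that form an \emph{admissible} pair with constant $K$. It asserts that if $f$ and $\widehat f$ are integrable, then
\begin{align}
\drid_\eta\rid_\psi f(x)=Kf(x) \label{eq:goal}
\end{align}
almost everywhere and at each point of continuity of $f$.

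Our proof starts by integrating out $b$. This leaves $\iint f(x-y)h(a\cdot y)\dd y\dd a$, where $h$ is the correlation of $\psi$ and $\eta$. Insert a cutoff $w(\eps a)$. Because $h(a\cdot y)\dd a\dd y$ is invariant under $(a,y)\mapsto(a/\eps,\eps y)$, the integral becomes
\begin{align}
\int_{\RR^m} f(x-\eps y)\,k(y)\dd y,\qquad k(y)=\int_{\RR^m} w(a)\,h(a\cdot y)\dd a .
\end{align}
Thus \eqref{eq:goal} amounts to $k\in L^1$ and $\int k=K$, two facts that do not involve $f$. If $\widehat w$ is supported in an annulus, both can be read off from the definition of admissibility.

\subsection{Variations of the Proof}

Integral representations based on Fourier inversion go back to Irie and Miyake \cite{IM} and Funahashi \cite{Fu}. The ridgelet transform is due to Murata \cite{Mu}, Cand\`es \cite{Ca}, and Rubin \cite{Ru98}. Kostadinova et al.\ \cite{KPSV} extended it to distributional targets by using test functions with vanishing moments. For distributional $\eta$, the argument in \cite[App.~B, C]{SM} first establishes a structure theorem for admissible pairs, and then applies the Fourier slice theorem in polar coordinates.

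The shortest derivation known to us is the Fourier expression method of Sonoda, Ishikawa, and Ikeda \cite{SII24,Ghosts}. It expands $\eta$ into plane waves $e^{i\zeta z}$, exchanges the integrals, and substitutes $\xi=\zeta a$. In the special case $\widehat h\in L^1$, Fubini's theorem justifies this in a few lines, and we do not claim to shorten that case. For a general distribution the calculation is formal. It is made rigorous in \cite{Ghosts} as an $L^2$ statement, by constructing suitable Hilbert spaces of activations and parameters. Sonoda et al.\ \cite{Schur} gave a proof by Schur's lemma, which also works in $L^2$ and takes the boundedness of $\drid_\eta\rid_\psi$ as a hypothesis. The infinite-dimensional theory in \cite{SGXII} handles arbitrary tempered activations by requiring $\psi$ to be band-pass.

Closest to our argument is Rubin's convolution--backprojection method \cite{Ru98,Ru04}, in which a truncated reconstruction is recognized as an approximation to the identity. A version in the Radon domain appears in \cite[Th.~5.7]{SM}, under further assumptions on $f$ and on the pair. We borrow this idea, as well as the substitution of \cite{SII24,Ghosts}. Moving the dilation from the cutoff to $f$ is the device of the textbook proof of Fourier inversion \cite[Ch.~I]{SW}, which is the case $h(t)=e^{it}$. What we add is to place the band-pass condition on the \emph{cutoff}. There it restricts none of $f$, $\psi$, and $\eta$, and it keeps every test function away from the singularity of $\widehat\eta$ at the origin.

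\subsection{Our Goal}

We aim at \eqref{eq:goal} under the hypotheses of \cite[Th.~5.6]{SM} and no others. One correction is unavoidable. In \cite{SM} the integral in $a$ is the limit of integrals over annuli. With this sharp truncation the theorem is \emph{false} for some admissible pairs, because the limit need not exist (Example~\ref{eg:counter}). We therefore prove two statements.
\begin{itemize}
\item With a smooth truncation, \eqref{eq:goal} holds for \emph{every} admissible pair and every $f\in L^1$, even if $\widehat f\notin L^1$ (Theorem~\ref{thm:main}).
\item With the sharp truncation, the original statement holds whenever a certain Fourier multiplier is bounded (Theorem~\ref{thm:sharp}). This condition is also necessary (Proposition~\ref{prop:nec}), so no pair for which the original statement is true is left out.
\end{itemize}
Both follow from identity \eqref{eq:conv} and Lemma~\ref{lem:key}. Section~\ref{sec:ex} and the appendices only delimit the scope of the sharp truncation, and are not used in these proofs.

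\section{Preliminaries}

\subsection{Notations}

We write $\Sch$ for the Schwartz functions, $\Sch'$ for the tempered distributions, and $\langle\cdot,\cdot\rangle$ for their bilinear pairing. The Fourier transform is $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}\dd x$. The closed unit ball of $\RR^m$ is $B$, and $k_\eps(y):=\eps^{-m}k(y/\eps)$.

A function $g$ on $\RR^m$ \emph{has all moments} if $\int(1+|y|)^n|g(y)|\dd y<\infty$ for every $n$. A function $g\in\Sch(\RR^m)$ is \emph{band-pass} if $\widehat g\in C_c^\infty(\RR^m\setminus\{0\})$.

\subsection{Distributions and Fourier Analysis}

We use the following textbook facts \cite{Sc,SW}.
\begin{itemize}
\item[(F1)] Let $y\mapsto\phi_y$ be continuous from $\RR^m$ to $\Sch(\RR)$, with each seminorm growing at most polynomially, and let $g$ have all moments. Then $\int g(y)\phi_y\dd y$ converges in $\Sch(\RR)$. In particular, a tempered distribution may be applied under the integral sign.
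\item[(F2)] If $f,\widehat f\in L^1(\RR^m)$, then $f_c(x):=(2\pi)^{-m}\int\widehat f(\xi)e^{i\xi\cdot x}\dd\xi$ is bounded and continuous. It equals $f$ almost everywhere, and hence at each point of continuity of $f$.
\item[(F3)] Let $|k|$ be dominated by an integrable, radial, nonincreasing function, and let $f\in L^p(\RR^m)$ with $1\le p<\infty$. Then $f*k_\eps\to(\int k)f$ as $\eps\to0$, in $L^p$ and at each Lebesgue point of $f$ \cite[Ch.~I, Th.~1.18, 1.25]{SW}.
\end{itemize}
Fact (F3) is needed only to go beyond the hypothesis $f,\widehat f\in L^1$.

\section{Ridgelet Transform in Convolution Form}

\subsection{Integration in the Bias}

Fix $\psi\in\Sch(\RR)$ and $\eta\in\Sch'(\RR)$, and put
\begin{align}
h(t):=\dual{\eta,\overline{\psi(\cdot-t)}} .
\end{align}
This is a smooth function of at most polynomial growth, and $\widehat h=\overline{\widehat\psi}\,\widehat\eta$. If $\phi$ is smooth and all its derivatives grow at most polynomially, we write $\langle\widehat h,\phi\rangle:=\langle\widehat\eta,\overline{\widehat\psi}\phi\rangle$. Parseval's relation then reads
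\begin{align}
h(t)=\frac1{2\pi}\dual{\widehat h(\zeta),e^{i\zeta t}}. \label{eq:h}
\end{align}
For $g$ with all moments, define the continuous function
\begin{align}
Hg(y):=\int_{\RR^m}g(a)\,h(a\cdot y)\dd a,\qquad y\in\RR^m .
\end{align}

Let $f$ have all moments. By \eqref{eq:rid},
\[
\rid_\psi f(a,a\cdot x-z)=\int_{\RR^m} f(x-y)\,\overline{\psi(z-a\cdot y)}\dd y .
\]
By (F1) this is a Schwartz function of $z$, and the integral in the bias $b=a\cdot x-z$ is
\begin{align}
Nf(a,x):=\dual{\eta,\rid_\psi f(a,a\cdot x-\cdot)}=\int_{\RR^m}f(x-y)\,h(a\cdot y)\dd y=H[f(x-\cdot)](a). \label{eq:N}
\end{align}
For a cutoff $w$ with all moments, Fubini's theorem and the substitution $(a,y)\gets(a/\eps,\eps y)$ give
\begin{align}
I^w_\eps f(x):=\int_{\RR^m}w(\eps a)\,Nf(a,x)\dd a=\int_{\RR^m}f(x-\eps y)\,Hw(y)\dd y=f*(Hw)_\eps(x). \label{eq:conv}
\end{align}
The same operator $H$ acts on the target in \eqref{eq:N} and on the cutoff in \eqref{eq:conv}.

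If $f$ is merely integrable, then $\rid_\psi f(a,\cdot)$ need not be a test function, and the action of $\eta$ has to be interpreted. We set
\begin{align}
I^w_\eps f(x):=\lim_{t\to+0}I^w_\eps\big[e^{-t|\cdot|^2}f\big](x). \label{eq:ext}
\end{align}
The existence of this limit is part of each theorem below. By dominated convergence, \eqref{eq:ext} agrees with the direct readings. It equals the truncated integral in $(a,b,y)$ when that converges absolutely. When $h$ is bounded, it is obtained by using the integral in \eqref{eq:N} for all $f\in L^1$. When $\widehat h\in L^1$, that integral equals $\frac1{2\pi}\int\widehat h(\zeta)\widehat f(\zeta a)e^{i\zeta a\cdot x}\dd\zeta$, the expression from which \cite[App.~C]{SM} starts.

\subsection{Truncations of Dual Ridgelet Transform}

Fix a radial band-pass function $w$ with $w(0)=1$. That is, $\widehat w$ is any radial element of $C_c^\infty(\RR^m\setminus\{0\})$ with integral $(2\pi)^m$.

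\begin{dfn}[Smooth and Sharp Truncation]
Write $I_\eps:=I_\eps^w$ and $J_\eps:=I_\eps^{\ind_B}$. The value of $\drid_\eta\rid_\psi f(x)$ is
\begin{align}
&\lim_{\eps\to0}I_\eps f(x) &&\text{(smooth truncation)}, \label{eq:smooth}\\
&\lim_{\eps\to0,\ \delta\to\infty}(J_\eps-J_\delta)f(x) &&\text{(sharp truncation)}. \label{eq:sharp}
\end{align}
\end{dfn}

The second is \cite[Def.~4.4]{SM}, where $a=u/\alpha$ with $|u|=1$ and $\eps\le\alpha\le\delta$. That paper includes a factor $|a|$ in $\rid_\psi$ and a factor $|a|^{-1}$ in $\drid_\eta$, which cancel.

Adding a polynomial to $\eta$ adds a polynomial to $h$. This leaves $Hg$ unchanged for band-pass $g$, because $g$ is orthogonal to all polynomials. Hence \eqref{eq:smooth} depends only on the Lizorkin distribution defined by $\eta$, that is, on $\eta$ modulo polynomials. The limit \eqref{eq:sharp} may depend on the representative. Our results on it hold for each representative. They also hold, with the same proofs, if the part of $\widehat h$ supported at the origin is discarded as in \cite[App.~C]{SM}, since this too changes $h$ by a polynomial.

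\section{Reconstruction Formula}

\subsection{Admissibility Condition}

\begin{dfn}[{Admissibility Condition \cite[Def.~5.1]{SM}}]
The pair $(\psi,\eta)$ is admissible if, for some $r>0$, the distribution $\widehat\eta$ is a locally integrable function on $0<|\zeta|<r$, the integral
\begin{align}
\int_{0<|\zeta|<r}|\widehat h(\zeta)|\,|\zeta|^{-m}\dd\zeta \label{eq:adm}
\end{align}
is finite, and the constant
\begin{align}
K:=(2\pi)^{m-1}\left(\int_{\zeta\ne0}\chi(\zeta)\,\widehat h(\zeta)\,|\zeta|^{-m}\dd\zeta+\dual{\widehat h,(1-\chi)|\zeta|^{-m}}\right) \label{eq:K}
\end{align}
is not zero. Here $\chi\in C_c^\infty((-r,r))$ equals $1$ near $0$.
\end{dfn}

The two terms overlap only where $\widehat h$ is a function. Thus $K$ is independent of $\chi$, and it is the constant $K_{\psi,\eta}$ of \cite{SM}. Henceforth $(\psi,\eta)$ is admissible.

\begin{lem}[Band-Pass Lemma] \label{lem:key}
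Let $g$ be band-pass. Then $|Hg|$ is dominated by a bounded, integrable, radial, nonincreasing function, and
\begin{align}
\int_{\RR^m}Hg(y)\dd y=K\,g(0).
\end{align}
\end{lem}

\begin{proof}
By \eqref{eq:h} and (F1),
\begin{align}
Hg(y)=\frac1{2\pi}\dual{\widehat h(\zeta),\widehat g(-\zeta y)}. \label{eq:Hg}
\end{align}
Let $\widehat g$ vanish outside $|\xi|\le c$. On $|y|\le c/r$, the function $Hg$ is bounded by continuity. For $|y|>c/r$, the test function in \eqref{eq:Hg} has compact support in $0<|\zeta|\le c/|y|<r$, where $\widehat h$ is a function. Hence, for such $y$,
\[
|Hg(y)|\le\frac{\|\widehat g\|_\infty}{2\pi}\,P(y),\qquad P(y):=\int_{0<|\zeta|<r,\ |\zeta||y|\le c}|\widehat h(\zeta)|\dd\zeta .
\]
The function $P$ is bounded, radial, and nonincreasing. By Tonelli's theorem, $\int P$ is $c^m|B|$ times the finite integral \eqref{eq:adm}. A multiple of $P+\ind_{\{|y|\le c/r\}}$ is therefore a majorant as required.

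Next, integrate \eqref{eq:Hg} over $|y|\le L$, using (F1) and the substitution $\xi=-\zeta y$:
\begin{align}
\int_{|y|\le L}Hg(y)\dd y=(2\pi)^{m-1}\dual{\widehat h(\zeta),|\zeta|^{-m}\theta(L\zeta)},\qquad
\theta(s):=\frac1{(2\pi)^m}\int_{|\xi|\le|s|}\widehat g(\xi)\dd\xi .
\end{align}
The function $\theta$ is smooth, vanishes near $0$, and equals $g(0)$ for large $|s|$. Split the pairing by $1=\chi+(1-\chi)$ as in \eqref{eq:K}. In the second term, $\theta(L\zeta)$ is the constant $g(0)$ once $L$ is large. The first term is a Lebesgue integral, to which dominated convergence applies by \eqref{eq:adm}. The limit as $L\to\infty$ is thus $Kg(0)$.
\end{proof}

\subsection{Reconstruction with Smooth Truncation}

We first apply the lemma to the cutoff.

\begin{thm}[Reconstruction Formula] \label{thm:main}
Let $(\psi,\eta)\in\Sch(\RR)\times\Sch'(\RR)$ be any admissible pair, and let $f\in L^1(\RR^m)$. With the smooth truncation,
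\[
\drid_\eta\rid_\psi f(x)=Kf(x)
\]
for almost every $x$, and for every $x$ at which $f$ is continuous.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:key}, $k:=Hw$ is bounded and integrable, with $\int k=K$. Since $k$ is bounded, \eqref{eq:conv} passes to the limit \eqref{eq:ext}, and
\[
I_\eps f(x)=f*k_\eps(x)=\int_{\RR^m}f(x-\eps y)\,k(y)\dd y .
\]
If $\widehat f\in L^1$, replace $f$ in the integral by the bounded continuous function $f_c$ of (F2). By dominated convergence, the integral tends to $Kf_c(x)$ for every $x$. For general $f$, apply (F3) instead.
\end{proof}

\subsection{Reconstruction with Sharp Truncation}

We now apply the lemma to the target. Write
\begin{align}
\kappa(y):=H\ind_B(y)=\int_{|a|\le1}h(a\cdot y)\dd a .
\end{align}
Its Fourier transform plays the role of the partial integrals of $K$; see \eqref{eq:mult} below.

\begin{thm}[Reconstruction Formula with Sharp Truncation] \label{thm:sharp}
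Let $(\psi,\eta)$ be admissible with $\widehat\kappa\in L^\infty(\RR^m)$, and let $f,\widehat f\in L^1(\RR^m)$. Then the limit \eqref{eq:sharp} exists for every $x$. It equals $Kf(x)$ for almost every $x$, and for every $x$ at which $f$ is continuous.
\end{thm}

\begin{proof}
If $f$ has all moments, then \eqref{eq:conv} and the convolution theorem give
\[
J_\eps f(x)=\frac1{(2\pi)^m}\int_{\RR^m}\widehat f(\xi)\,\widehat\kappa(\eps\xi)\,e^{i\xi\cdot x}\dd\xi
\]
for every $x$, both sides being continuous. The formula passes to the limit \eqref{eq:ext}, because the Fourier transform of $e^{-t|\cdot|^2}f$ tends to $\widehat f$ in $L^1$. Hence $|J_\eps f(x)|\le\|\widehat\kappa\|_\infty\|\widehat f\|_1$ for all $\eps>0$.

For band-pass $g$, the function $g(x-\cdot)$ is band-pass as well. By \eqref{eq:N} and Lemma~\ref{lem:key}, $Ng(\cdot,x)$ is integrable with integral $Kg(x)$, so that $(J_\eps-J_\delta)g(x)\to Kg(x)$. Therefore
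\[
\limsup_{\eps\to0,\ \delta\to\infty}\big|(J_\eps-J_\delta)f(x)-Kf_c(x)\big|\le\big(2\|\widehat\kappa\|_\infty+|K|\big)\,\|\widehat f-\widehat g\|_1 .
\]
The right-hand side can be made arbitrarily small, since $C_c^\infty(\RR^m\setminus\{0\})$ is dense in $L^1$.
\end{proof}

The condition on $\kappa$ cannot be weakened.

\begin{prop}[Necessity] \label{prop:nec}
If $\widehat\kappa\notin L^\infty(\RR^m)$, then there is a continuous, compactly supported $f$ with $\widehat f\in L^1$ for which the limit \eqref{eq:sharp} does not exist at $x=0$.
\end{prop}

See Appendix~\ref{app:nec} for the proof. The next statement, proved in Appendix~\ref{app:abel}, shows that the smooth truncation extends the sharp one. It needs no condition on $\kappa$.

\begin{prop}[Consistency] \label{prop:abel}
Suppose that $f$ has all moments, or that $f\in L^1$ and $h$ is bounded. At every $x$ where the limit \eqref{eq:sharp} exists, the limit \eqref{eq:smooth} exists and has the same value.
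\end{prop}

\subsection{Extension to $L^p$}

\begin{cor}[Reconstruction Formula in $L^p$]
Let $(\psi,\eta)$ be admissible and $f\in L^p(\RR^m)$ with $1\le p<\infty$. Define $I_\eps f$ by \eqref{eq:ext}. Then $I_\eps f\to Kf$ in $L^p$ and almost everywhere.
\end{cor}

\begin{proof}
The function $e^{-t|\cdot|^2}f$ has all moments, and $k=Hw\in L^1\cap L^\infty$. By H\"older's inequality and dominated convergence, $I_\eps f=f*k_\eps$. Now apply (F3).
\end{proof}

\section{Examples of Activation Functions} \label{sec:ex}

Theorem~\ref{thm:main} requires nothing beyond admissibility. In this section we examine the condition of Theorem~\ref{thm:sharp}.

\subsection{ReLU and Other Standard Activation Functions}

\begin{prop} \label{prop:L1}
If $(\psi,\eta)$ is admissible and $\widehat h\in L^1(\RR)$, then $h$ and $\widehat\kappa$ are bounded.
\end{prop}

\begin{proof}
The first claim follows from \eqref{eq:h}. By Fubini's theorem and the substitution $\xi=\zeta a$,
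\[
\kappa(y)=\frac1{2\pi}\int_\RR\widehat h(\zeta)|\zeta|^{-m}\int_{|\xi|\le|\zeta|}e^{i\xi\cdot y}\dd\xi\dd\zeta .
\]
This double integral converges absolutely. Exchanging the order gives
\begin{align}
\widehat\kappa(\xi)=(2\pi)^{m-1}\int_{|\zeta|\ge|\xi|}\widehat h(\zeta)\,|\zeta|^{-m}\dd\zeta , \label{eq:mult}
\end{align}
which is bounded because \eqref{eq:adm} is finite and $\widehat h\in L^1$.
\end{proof}

\begin{eg}
Let $\eta$ be any of the activation functions in \cite[Table~1]{SM}: a truncated power $z_+^n$ (including the step function and the ReLU), the softplus, $\tanh$, or a derivative of order $\ge0$ of the sigmoidal function $\sigma$, of the Gaussian, or of Dirac's $\delta$. Then Theorem~\ref{thm:sharp} applies to every $\psi\in\Sch(\RR)$ that is admissible with $\eta$.
\end{eg}

\begin{proof}
We check that $\widehat h\in L^1$. This is clear if $\widehat\eta$ is a continuous function of polynomial growth, which covers $\sigma'$, the Gaussian, $\delta$, and their derivatives.

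In the other cases, some derivative $\eta^{(j)}$ is a finite measure with nonzero total mass. Namely, $j=n+1$ for $z_+^n$, $j=1$ for $\sigma$ and $\tanh$, and $j=2$ for the softplus. Thus $q:=\zeta^j\widehat\eta$ is bounded and continuous, with $q(0)\ne0$. By \eqref{eq:adm}, $|\widehat\psi(\zeta)||\zeta|^{-j-m}$ is integrable near $0$, so $\widehat\psi$ vanishes there to order at least $j$. Hence $\overline{\widehat\psi}=\zeta^j\rho$ with $\rho\in\Sch(\RR)$, and $\widehat h=\rho q\in L^1$.
\end{proof}

\subsection{Divergence of Sharp Truncation}

\begin{eg} \label{eg:counter}
Let $m=1$, $\eta(z)=z^2\cos z$, and $f(x)=e^{-|x|}$. Let $\psi$ be band-pass with $\widehat\psi=1$ near $\pm1$. Then $(\psi,\eta)$ is admissible and $f,\widehat f\in L^1$, but the limit \eqref{eq:sharp} exists at no $x\ne0$.
\end{eg}

\begin{proof}
We have $\widehat\eta(\zeta)=-\pi\{\delta''(\zeta-1)+\delta''(\zeta+1)\}$, which vanishes near $0$. Hence $h=\eta$, and the pair is admissible with $K=-4\pi$. The function $f$ has all moments, and $\widehat f(\xi)=2/(1+\xi^2)$. By \eqref{eq:N},
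\[
Nf(a,x)=-a^2\,\partial_a^2\int_\RR f(x-y)\cos(ay)\dd y=-a^2\,\partial_a^2\,\frac{2\cos ax}{1+a^2}=2x^2\cos ax+O(|a|^{-1})
\]
as $|a|\to\infty$. For $x\neq0$, the integral of this function over $2\pi n\le|ax|\le2\pi n+\pi/2$ tends to $4|x|$ as $n\to\infty$. Thus Cauchy's criterion fails.
\end{proof}

The example does not depend on any convention: $\rid_\psi f(a,\cdot)$ is a Schwartz function, and $\psi$ is orthogonal to all polynomials. The step that fails in \cite[App.~C]{SM} is the one that applies the distribution $\widehat h|\zeta|^{-m}$ to indicator functions of annuli and takes their limit under the integral sign.

\section{Concluding Remarks}

The reconstruction formula reduces to the identity $\int Hg=Kg(0)$ for band-pass $g$. Because $h(a\cdot y)$ is symmetric in the hidden parameter $a$ and the input $y$, this identity can be used in either variable. Taking $g$ to be the cutoff gives Theorem~\ref{thm:main}, for all admissible pairs. Taking $g$ to be the target gives Theorem~\ref{thm:sharp}, for all pairs that permit a sharp truncation. The two parts of the admissibility condition also receive a direct meaning. The finiteness of \eqref{eq:adm} makes the kernel of the network integrable, and $K$ is its total mass.

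\appendix

\section{Proof of Proposition~\ref{prop:nec}} \label{app:nec}

Let $X$ be the space of continuous functions $f$ supported in $B$ with $\widehat f\in L^1$, normed by $\|\widehat f\|_1$. Since $\|f\|_\infty\le\|\widehat f\|_1$, it is a Banach space, and
\[
f\mapsto J_\eps f(0)=\int_{\RR^m} f(-\eps y)\,\kappa(y)\dd y
\]
is a continuous functional on it. For each $f\in X$, the value $J_\eps f(0)$ is continuous in $\eps$ and tends to $0$ as $\eps\to\infty$.

Suppose that \eqref{eq:sharp} exists at $x=0$ for every $f\in X$. Then $\sup_\eps|J_\eps f(0)|<\infty$ for each $f$. By the uniform boundedness principle, $|J_\eps f(0)|\le C\|\widehat f\|_1$ with $C$ independent of $\eps$ and $f$.

Given $g\in C_c^\infty(\RR^m)$, take $\eps$ so small that $f(y):=g(-y/\eps)$ belongs to $X$. Since $\|\widehat f\|_1=\|\widehat g\|_1$, we obtain
\[
\Big|\int_{\RR^m}g(y)\,\kappa(y)\dd y\Big|\le C\,\|\widehat g\|_1 .
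\]
This extends to $g\in\Sch(\RR^m)$ by density. Taking $g=\widehat\phi$ gives $|\langle\widehat\kappa,\phi\rangle|\le(2\pi)^mC\|\phi\|_1$ for all $\phi\in\Sch(\RR^m)$. Hence $\widehat\kappa\in L^\infty$. \qed

\section{Proof of Proposition~\ref{prop:abel}} \label{app:abel}

Under either hypothesis, $Nf(\cdot,x)$ is continuous and grows at most polynomially. Thus
\[
J_\gamma f(x)=\int_{|a|\le1/\gamma}Nf(a,x)\dd a
\]
is continuous in $\gamma$ and tends to $0$ as $\gamma\to\infty$. If \eqref{eq:sharp} exists with value $\ell$, then $J_\gamma f(x)$ is bounded in $\gamma$ and tends to $\ell$ as $\gamma\to0$.

Write $w(a)=W(|a|)$, so that $w(\eps a)=-\int_{\eps|a|}^\infty W'(s)\dd s$. By Fubini's theorem and dominated convergence,
\[
I_\eps f(x)=-\int_0^\infty J_{\eps/s}f(x)\,W'(s)\dd s\longrightarrow\ell\,W(0)=\ell\qquad(\eps\to0).
\]
This is the claim. \qed

\end{document}
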